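# Exchangeable Multivariate Models for $A_n$: Joint Ranks and Projections

Claude

*Autonomous unpublished manuscript*

SUMMARY

Hill's spherically symmetric splitting process satisfies his predictive rule $A_n$ in every direction, but in the plane its ranks are not exchangeable. We determine what exchangeability permits. Consider an infinite sequence of vectors with exchangeable ranks and no ties. If $A_4$ holds for each coordinate given the joint ranks, then the coordinates fall into random independent blocks, within which their rankings are identical or opposite. $A_3$ does not suffice. In two dimensions, an error $\epsilon$ in $A_4$ leaves the copula at mean squared $L^1$-distance $O(\epsilon)$ from the set formed by independence and the two Fréchet bounds, and this order is exact. An infinite exchangeable, finitely additive sequence that satisfies $A_3$ in every linear projection is collinear up to negligible angles. The possible joint rank distributions of finitely many projections, when $A_4$ holds in every direction given the data, are characterized, and each is realized by a finitely additive model satisfying $A_n$ for all $n$.

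*Keywords*: BAYESIAN NONPARAMETRIC STATISTICS; COPULAS; FINITE ADDITIVITY; PREDICTION; SPLITTING PROCESSES

## 1. INTRODUCTION

The rule $A_n$ of Hill (1968) makes the next observation equally likely to lie in each of the $n+1$ intervals formed by $n$ real observations. No countably additive exchangeable model obeys it, but finitely additive models do (Lane and Sudderth, 1978). Hill (1993) obtained it from a splitting process, and in section 3 of that paper he carried the construction over to higher dimensions. He did not examine the exchangeability of the result. We ask which multivariate versions of $A_n$ can be exchangeable.

Let $X_1,X_2,\ldots$ be random vectors in $\mathbb R^d$, with consistent finitely additive distributions. For a non-zero linear form $\ell$, let $R_{n+1}(\ell)$ be the rank of $\ell(X_{n+1})$ among $\ell(X_1),\ldots,\ell(X_{n+1})$. We say that $A_n$ holds for $\ell$ if ties under $\ell$ have probability 0 and

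$$\Pr\{B,\ R_{n+1}(\ell)=j\}=\Pr(B)/(n+1),\qquad j=1,\ldots,n+1. \tag{1}$$

There are three versions, according to the events $B$ allowed.

(a) $A_n$ holds *given the data* if $B$ may be any event determined by $X_1,\ldots,X_n$.

(b) $A_n$ holds *given the joint ranks* if $B$ may be any event determined by the $d$ coordinatewise rankings of $X_1,\ldots,X_n$. Here $\ell$ is a coordinate.

(c) $A_n$ holds *marginally* if $B$ may be any event determined by $\ell(X_1),\ldots,\ell(X_n)$.

Version (a) implies the other two. Exchangeability will mean invariance of the joint distributions under permutations, which is the stronger of the two notions discussed by Hill (1993). In Section 2 it is needed only for the ranks, so the results there apply also to ordinary countably additive models.

Coolen-Maturi *et al.* (2016) and Bissiri *et al.* (2026) join marginal rules of type $A_n$ by an estimated copula, and the latter prove asymptotic exchangeability of their sequences. The closest mathematical work is that of Jacka and Warren (2007), theorem 3.4, who classify the random orderings of the integers that are invariant under increasing relabellings. In our terms they treat $d=2$, with version (b) imposed on one coordinate for *all* $n$. The bivariate case of our classification, under $A_n$ for all $n$, can be deduced from theirs. What is added here is that five observations suffice and four do not, together with a sharp error bound, the case of general $d$, and the results on projections.

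Our use of a rank statistic whose mean is the integral of a square follows Hoeffding (1948) and Lehmann (1951). Yanagimoto (1970) and Král' and Pikhurko (2013) showed by related means that prescribed rank probabilities for four observations force independence. In our problem the joint rank probabilities are not prescribed and the copula is random. The alternatives 'equal, opposite or independent' also occur, without probability, in the model theory of linear orders; see Braunfeld and Simon (2020), theorem 23.

In Section 2 we show that the splitting process fails to be exchangeable, classify the joint ranks allowed by $A_4$, and prove the error bound. In Section 3 we impose the rule on all linear forms, and construct the models that remain.

## 2. SPLITTING PROCESSES AND JOINT RANKS

We first recall Hill's process, with all its distributions taken to be spherically symmetric. Let $\omega$ be uniform on the unit sphere. Let $\rho$ be a positive integer whose finitely additive distribution gives probability 0 to finite sets, expectations being taken first over $\omega$. Given $x_1,\ldots,x_n$, the next point is, with probability $1/(n+1)$ each, a fresh copy of $\rho\omega$ or of one of the $x_i+\omega/\rho$. Under any $\ell$, each of these sources divides its mass equally between two of the $n+1$ intervals, and each interval is fed by two sources. As in theorem 1 of Hill (1993), $A_n$ therefore holds given the data, for every $\ell$ and $n$.

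Take $d=2$, and consider the event that the first four points have ranks

$$(2,3),\quad(3,4),\quad(4,2),\quad(1,1).$$

The second point must lie to the north-east of the first, and the third and fourth must come from infinity in specified quadrants. The probability is $\frac14\cdot\frac1{12}\cdot\frac1{16}=\frac1{768}$. If the last two pairs are interchanged, the probability is 0. Indeed, a new point is either extreme in both coordinates or adjacent in both to one earlier point, and $(4,2)$ is neither. Thus the ranks are not exchangeable. (A similar growth rule for permutations is studied by Féray and Rivera-Lopez (2023).)

To see what any exchangeable substitute must look like, we need some definitions.

*Definition 1.* A *block model* is specified by a partition of the coordinates into blocks and a sign for each coordinate. The blocks receive independent sequences of independent uniform variables. A coordinate ranks the observations in the order of the sequence of its block if its sign is $+$, and in the opposite order otherwise.

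For $d=2$ there are three block models, with copulas $\Pi(u,v)=uv$, $M(u,v)=\min(u,v)$ and $W(u,v)=\max(u+v-1,0)$.

*Definition 2.* The *defect* $\epsilon$ of a sequence is the largest absolute difference between the two sides of equation (1) for $n=4$, over all coordinates, all $j$, and all $B$ determined by the joint ranks of $X_1,\ldots,X_4$.

Suppose that an infinite sequence has exchangeable joint ranks and no ties. The ranks of finitely many observations take finitely many values, so by Kolmogorov's theorem they have a countably additive extension. Each coordinate ranking, taken alone, is distributed as that of independent uniform variables. Hence the limiting proportion of observations below the $i$th exists in each coordinate, is uniform, and reproduces the ranking. The vectors of these proportions are exchangeable.

By de Finetti's theorem, the ranks are therefore those of an independent sample from a random measure $\mu$ on $[0,1]^d$. By the law of large numbers, $\mu$ has uniform marginals. We call its distribution function $C$ the *copula* of the sequence. Compare Jacka and Warren (2007), theorem 4.2.

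*Lemma 1.* Let $X_1,\ldots,X_{n+1}$ be exchangeable, without ties under $\ell$. Let $Z$ list them in increasing order of $\ell$, and let $Z^{(j)}$ be $Z$ with its $j$th term omitted. Then $A_n$ holds given the data if and only if all the $Z^{(j)}$ have the same distribution. In that case all subvectors of $Z$ of a given length have the same distribution, and $A_k$ holds for $k<n$. The corresponding statements hold for versions (b) and (c).

*Proof.* Let $E$ be a set of $n$-tuples increasing under $\ell$. For each permutation $\sigma$, exchangeability gives

$$\Pr\{(X_{\sigma(1)},\ldots,X_{\sigma(n)})\in E,\ R_{n+1}(\ell)=j\}=\Pr\{Z^{(j)}\in E\}/(n+1)!. \tag{2}$$

Splitting $B$ according to the order of the first $n$ points gives the equivalence.

Say that two index sets differ by a *move* if one is obtained from the other by replacing $i$ by $i+1$. The two subvectors then occupy the same positions in $Z^{(i+1)}$ and $Z^{(i)}$ respectively. Any two index sets of equal size are connected by moves, which proves the second assertion. The third follows because the sorted values of $X_1,\ldots,X_{k+1}$ are distributed as a randomly chosen subvector of $Z$. For versions (b) and (c) we restrict $E$ accordingly. ∎

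Write a point of the cube as $(u,v)$, where $u$ is one coordinate and $v$ is the vector of the others. Put

$$T(u,v)=u\int_0^u\Big\{C(t,v)-\frac tu\,C(u,v)\Big\}^2\,\mathrm dt,\qquad T(0,v)=0 .$$

This function is continuous, and it vanishes exactly when $C(\cdot,v)$ is linear on $[0,u]$.

*Lemma 2.* For an infinite sequence with exchangeable joint ranks and no ties, $\mathrm E\int T\,\mathrm d\mu\leqslant\epsilon/3$.

*Proof.* Given $\mu$, take independent points $(U_i,V_i)$ from $\mu$. The expression in braces is the mean of $1\{U_1<u,V_1\leqslant v\}\,(1\{U_1\leqslant t\}-t/u)$. We square it by using two points, and take $(U_0,V_0)$ for $(u,v)$. For $s<s'<u$, put $a=s$, $b=s'-s$ and $c=u-s'$. Direct integration gives

$$u\int_0^u\Big(1\{s\leqslant t\}-\frac tu\Big)\Big(1\{s'\leqslant t\}-\frac tu\Big)\mathrm dt=\frac{2a^2+2c^2-b^2-2ab-2ac-2bc}{6}.$$

Thus $\mathrm E\int T\,\mathrm d\mu$ is twice the expectation of this polynomial, evaluated at $(s,s',u)=(U_1,U_2,U_0)$, over the event $\{U_1<U_2<U_0,\ V_1\leqslant V_0,\ V_2\leqslant V_0\}$.

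Each monomial is the probability that two further points fall in specified gaps. Sort five points by $U$, and let $p_{ij}$ be the probability that the $i$th and $j$th both have $V$ coordinatewise below that of the fifth. The monomials $a^2,b^2,c^2,ab,ac,bc$ contribute respectively $2p_{34},2p_{14},2p_{12},p_{24},p_{23},p_{13}$, each divided by $5!$. Therefore

$$\mathrm E\int T\,\mathrm d\mu=\frac{(p_{12}-p_{13})+(p_{12}-p_{14})+(p_{34}-p_{24})+(p_{34}-p_{23})}{180}. \tag{3}$$

Summing equation (2) over $\sigma$ shows that a move changes the probability of a rank event by at most $10\epsilon$. The four differences require $1+2+1+2=6$ moves. ∎

Lemma 2 applies to any subset of the coordinates. On replacing $u$ by $1-u$, it applies also to the interval $[u,1]$.

*Theorem 1.* For an infinite sequence in $\mathbb R^d$ with exchangeable joint ranks and no ties, the following are equivalent.

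(i) $A_4$ holds for each coordinate given the joint ranks.

(ii) $A_n$ holds for each coordinate given the joint ranks, for every $n$.

(iii) The joint ranks follow a mixture of block models.

For $d\geqslant2$, $A_4$ cannot be replaced by $A_3$.

*Proof.* In a block model, the rank of the next observation in any coordinate is uniform and independent of all earlier ranks. Equation (1) is preserved by mixing. So (iii) implies (ii), and (ii) implies (i).

Assume (i). By lemma 2 and continuity, almost every $\mu$ has the following property, as do all its marginals. Along any line parallel to an axis, the distribution function is affine on each side of any point of the support on that line. Fix such a $\mu$, and let $(U^1,\ldots,U^d)$ have this distribution. Put two coordinates in the same block if $U^j=U^k$ almost surely or $U^j=1-U^k$ almost surely. We must show that representatives of the blocks are mutually independent.

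If they are not, take a minimal dependent set of representatives, say $U^1,\ldots,U^k$, with $k\geqslant 2$. Let $S$ be the support of their distribution, and let $h$ be their distribution function minus $u_1\cdots u_k$. Every proper subset is independent. Hence $h$ vanishes on the boundary of the cube. Also the compact set $S$ projects onto each face of the cube, so it meets every segment that crosses the cube parallel to an axis.

On such a segment $h$ vanishes at both ends and is affine on each side of any point of $S$. There are therefore two possibilities. Either $h$ is identically 0 on the segment, or $h$ has no interior zero and $S$ meets the segment in exactly one point, which is interior. Now $h\not\equiv0$, and any two interior points of the cube can be joined by steps parallel to the axes. So the second possibility holds for every segment through the interior.

It follows that $U^1=\phi(U^2,\ldots,U^k)$ almost surely, for a function $\phi$ on $(0,1)^{k-1}$ that is injective in its first argument. Since $S$ is compact, $\phi$ is continuous. Given $U^3,\ldots,U^k$, both $U^1$ and $U^2$ are uniform. The only continuous injections of $(0,1)$ that preserve the uniform distribution are $u$ and $1-u$. If $k=2$, the two coordinates are thus in the same block. If $k\geqslant3$, then $U^1\in\{U^2,1-U^2\}$ almost surely, although $U^1$ and $U^2$ are independent. Both conclusions are contradictions, and (iii) follows.

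For the last assertion it suffices to take $d=2$, since a coordinate can be repeated. Let $V=2U \bmod 1$, which is the familiar riffle shuffle. Then $U=(V+\beta)/2$, where $\beta$ is a fair coin toss independent of $V$. List the $V$-ranks of four points in increasing order of $U$. The list consists of a uniformly chosen subset of $\{1,2,3,4\}$ in increasing order, followed by its complement in increasing order. Five subsets give 1234, and the other 11 give the 11 permutations with exactly one descent. Replacing $V$ by $1-V$ gives 4321 and the 11 permutations with exactly two descents.

Choose between these two copulas with equal probabilities. Each monotone permutation then has probability $5/32$, and each of the other 22 has probability $1/32$. These are also the probabilities under the mixture of $\Pi$, $M$ and $W$ with weights $\frac34,\frac18,\frac18$. So $A_3$ holds for both coordinates given the joint ranks, but the copula is never $\Pi$, $M$ or $W$. ∎

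In the plane, suppose that the two rankings of a sample are neither identical nor opposite. Under theorem 1, and given those ranks, the next point is then equally likely to fall in each of the $(n+1)^2$ cells formed by the sample. This is so however strong the observed association may be.

Hill regarded $A_n$ chiefly as an approximation, so we should ask whether a small defect allows much more. Let $\|\cdot\|$ be the $L^1$-norm on the unit square, and put

$$\delta(C)=\min\{\|C-\Pi\|,\ \|C-M\|,\ \|C-W\|\}.$$

*Theorem 2.* There is an absolute constant $K$ such that every infinite bivariate sequence with exchangeable joint ranks and no ties satisfies

$$\mathrm E\,\delta(C)^2\leqslant K\epsilon .$$

The right-hand side cannot be replaced by a function that is $o(\epsilon)$.

*Proof.* Put $h=C-\Pi$ and $\tau_u(t)=\min\{t/u,(1-t)/(1-u)\}$, and define

$$e_1(u,v)=\int_0^1|h(t,v)-h(u,v)\tau_u(t)|\,\mathrm dt,\qquad e_2(u,v)=\int_0^1|h(u,t)-h(u,v)\tau_v(t)|\,\mathrm dt .$$

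Thus $e_1$ is the $L^1$-distance of $C(\cdot,v)$ from its piecewise linear interpolant at $0,u,1$. By the Cauchy–Schwarz inequality, the part of $e_1$ arising from $[0,u]$ is at most $T^{1/2}$. Let $D(C)=\int(e_1+e_2)\,\mathrm d\mu$. Four applications of lemma 2 give $\mathrm E\,D(C)^2\leqslant16\epsilon/3$.

It remains to bound $\delta(C)$ by a constant multiple of $D(C)$, for non-random $C$. If this is impossible, there are copulas $C_m$ with $\delta(C_m)>0$ and $D(C_m)/\delta(C_m)\to0$. We mostly suppress the index $m$.

*Step 1: a subsequence converges to $M$ or $W$.* Let $(U,V)$ and $(U',V')$ be independent points from $\mu$. Let $Y$, $Y'$ and $H$ be the values of $h/\|h\|$ at $(U,V)$, $(U',V')$ and $(U',V)$. The last point is uniform on the square, so $\mathrm E|H|=1$. Since $\delta(C)\leqslant\|h\|$,

$$\mathrm E|H-Y\tau_U(U')|\to0,\qquad \mathrm E|H-Y'\tau_{V'}(V)|\to0 .$$

Each $\tau_u$ has integral $\frac12$, so $\mathrm E|Y|\to2$. The event $F=\{|Y|>c\}$ is independent of $(U',Y')$. Hence

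$$\tfrac12\mathrm E(|Y|1_F)\leqslant \mathrm E|Y'|\Pr(F)+o(1)\leqslant 4/c+o(1),$$

and the $Y$ are uniformly integrable.

Along a subsequence, $(U,V,Y)$ converges in distribution. In the limit $\mathrm E|Y|=2$, and two independent copies satisfy

$$Y\tau_U(U')=Y'\tau_{V'}(V)\quad\text{almost surely}. \tag{4}$$

Thus $Y$ and $Y'$ vanish together, and by independence they almost surely do not vanish. Multiply equation (4) by the equation obtained on interchanging the two copies, and cancel $YY'$. With $\lambda(u)=\log\{u/(1-u)\}$ we have $\tau_u(u')\tau_{u'}(u)=\exp\{-|\lambda(u)-\lambda(u')|\}$. Therefore

$$|\lambda(U)-\lambda(U')|=|\lambda(V)-\lambda(V')|\quad\text{almost surely}.$$

Any two points in the support of $(\lambda(U),\lambda(V))$ are thus joined by a line of slope $\pm1$, so the whole support lies on one such line. Both coordinates have median 0, so $V=U$ or $V=1-U$. Reflection in $v$ preserves $D$ and $\delta$, and weak convergence of copulas is uniform. We may therefore suppose that $C_m\to M$ uniformly.

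*Step 2: the bound holds near $M$.* Let $\nu$ be the restriction of $\mu\times\mu$ to the pairs $(u,v),(u',v')$ with $u<u'$ and $v>v'$, and let $\gamma$ be its total mass. The non-negative functions $u-C(u,v)$ and $v-C(u,v)$ both have $\mu$-integral $\gamma$. Hence

$$\|M-C\|=\tfrac12\mathrm E(U-V)^2\leqslant\tfrac12\mathrm E|U-V|\leqslant\gamma. \tag{5}$$

Put $\eta=1/100$ and $\psi(x)=\max(2-x/\eta,0)$, and consider the gaps $g_0=u$, $g_1=u'-u$ and $g_2=1-u'$. For fixed $(u',v')$, the $\mu$-mass of the points with $u\leqslant t$ and $v>v'$ is $t-C(t,v')$. On $[0,u']$ this function is within $L^1$-distance $e_1(u',v')$ of its chord. Integration by parts shows that spreading this mass uniformly over $[0,u']$ changes the integral of $\psi(g_0)$, or of $\psi(g_1)$, by at most $e_1(u',v')/\eta$. Likewise, for fixed $(u,v)$, we may spread $u'$ uniformly over $[u,1]$ in the integrals of $\psi(g_1)$ and $\psi(g_2)$, with error at most $e_1(u,v)/\eta$.

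Always $u'\geqslant\frac12$ or $u\leqslant\frac12$, and the average of $\psi$ over $[0,x]$ is at most $4\eta$ when $x\geqslant\frac12$. Consequently

$$\int\psi(g_1)\,\mathrm d\nu\leqslant8\eta\gamma+2D/\eta,\qquad \Big|\int\{\psi(g_i)-\psi(g_1)\}\,\mathrm d\nu\Big|\leqslant2D/\eta\quad(i=0,2).$$

So $\nu(g_i\leqslant\eta)\leqslant0.08\gamma+400D$ for each $i$. The same bound holds for the gaps $v'$, $v-v'$ and $1-v$. All six gaps therefore exceed $\eta$ on a set of $\nu$-mass at least $\gamma/2-2400D$.

On that set $(v-u)+(u'-v')>2\eta$, so one of the two points belongs to

$$Q=\{(u,v)\in[\eta,1-\eta]^2:\ |u-v|\geqslant\eta\}.$$

For the copula $M$, the function $e_1$ is continuous and positive on the compact set $Q$, because $\min(t,v)$ has its corner at $v\neq u$. By uniform convergence there is a $c>0$ such that $e_1\geqslant c$ on $Q$ for all large $m$. Thus

$$\gamma/2-2400D\leqslant2\mu(Q)\leqslant2D/c .$$

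With inequality (5), this contradicts $D(C_m)/\delta(C_m)\to0$.

For sharpness, take $C=uv\pm\theta uv(1-u)(1-v)$, with the sign chosen by a fair coin. The rank probabilities are even polynomials in $\theta$, and $\epsilon=0$ at $\theta=0$. So $\epsilon=O(\theta^2)$, whereas $\delta(C)=\theta/36$ for small $\theta>0$. ∎

## 3. PROJECTIONS AND ADHERENT MASS

The splitting process satisfies $A_n$ for every linear form, and we now require the same of an exchangeable model. From here on the observations themselves are exchangeable, and finite additivity is essential. Following Hill (1993), a quantity is *negligible* if, for each $\alpha>0$, its absolute value is less than $\alpha$ with probability 1. We shall intersect only finitely many events of probability 1 at a time.

*Definition 3.* For $z_1<z_2<z_3<z_4$ and $i<j<k$, put $r_{ijk}=(z_j-z_i)/(z_k-z_i)$. The four numbers are *$\alpha$-nested* if all four ratios are less than $\alpha$, or all four exceed $1-\alpha$.

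*Lemma 3.* Four exchangeable real observations satisfying $A_3$ are $\alpha$-nested with probability 1, for every $\alpha>0$.

*Proof.* By lemma 1 the four ratios have the same expectation. Also

$$r_{124}\leqslant r_{123},\qquad r_{124}\leqslant r_{134},\qquad r_{234}\leqslant r_{134}.$$

A non-negative quantity with expectation 0 is negligible, so the ratios differ negligibly from each other. Since $r_{124}=r_{123}r_{134}$, the quantity $r_{123}(1-r_{123})$ is negligible too. ∎

Thus exchangeable $A_3$ forces all the mass of these ratios to adhere to 0 or 1. Rapidly growing gaps are also the basis of the finite constructions of Gravin *et al.* (2023), which we use below. In several dimensions nesting has a strong geometrical consequence.

*Theorem 3.* Let $X_1,\ldots,X_N$ be exchangeable in $\mathbb R^d$, with $N\geqslant4$, and suppose that $A_3$ holds marginally for every non-zero linear form. For each $\alpha>0$, with probability 1, there is a unique closest pair of points, and the lines joining all other pairs make angles less than $\alpha$ with each other.

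If the sequence is infinite, the angle between any two lines joining observations is negligible. For $d\geqslant2$, this conclusion fails if $A_3$ is replaced by $A_2$.

*Proof.* Let $\ell_1,\ell_2,\ldots$ be a dense sequence of non-zero forms. Suppose that the first conclusion fails with positive probability. By lemma 3, for each $m$ it fails for some configuration $x_1,\ldots,x_N$ in which every four points are $(1/m)$-nested under each of $\ell_1,\ldots,\ell_m$.

Relabel so that $\{1,2\}$ is a closest pair. Pass to a subsequence along which every unit vector $(x_j-x_i)/|x_j-x_i|$ converges. Let $G$ consist of those $\ell_k$ that vanish at none of the limits. Then $G$ is dense. For $\ell\in G$, each ratio $|\ell(x_j-x_i)|/|x_j-x_i|$ has a positive limit.

Take four of the points, including $x_1$ and $x_2$, and use nesting under one member of $G$. Along a further subsequence, they can be labelled $y_1,\ldots,y_4$ so that

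$$|y_2-y_1|=o(|y_3-y_2|),\qquad |y_3-y_2|=o(|y_4-y_3|).$$

Hence $\{y_1,y_2\}=\{x_1,x_2\}$, and this pair is eventually strictly the closest of the four. The directions from $y_1$ and $y_2$ to $y_3$ have a common limit $w$. The directions from $y_1$, $y_2$ and $y_3$ to $y_4$ have a common limit $w'$.

Under any $\ell\in G$ the projected distances have the same orders of magnitude. Nesting then places $\ell(y_3)$ between $\ell(y_1)$ and $\ell(y_4)$ for large $m$, so $\ell(w)\ell(w')>0$. As $G$ is dense, $w=w'$.

Apply this to all the sets $\{1,2,i,j\}$. For large $m$, the pair $\{1,2\}$ is the unique closest pair, and the line joining any other pair has the same limiting direction as the line joining $x_1$ and $x_3$. This contradicts the choice of the configurations.

For an infinite sequence, the closest pair among the first $N$ points lies among the first $n$ with probability $\binom n2/\binom N2$. Letting $N\to\infty$ proves the second conclusion.

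Finally let $X_i=\theta+\sigma\xi_i$, with the $\xi_i$ independent standard normal vectors. Take $\log\sigma$ uniform on $[0,m]$ and $\theta$ uniform on $[0,\mathrm e^{2m}]^d$, independently, and take limits of probabilities along a free ultrafilter in $m$. This is the route by which Jeffreys obtained $A_2$; see Hill (1993), section 2. For fixed $\xi,\xi'$ with $\ell(\xi)<\ell(\xi')$, the pair

$$\big(\theta+\sigma\xi,\ \log\sigma+\log\ell(\xi'-\xi)\big)$$

is within $o(1)$ of $(\theta,\log\sigma)$ in total variation. This pair determines the two projected observations. By dominated convergence and lemma 1, $A_2$ holds marginally for every $\ell$. Yet the angles of the triangle $X_1X_2X_3$ are those of a normal sample. ∎

Theorems 1 and 3 together determine the possible rankings.

*Definition 4.* Given a basis $b_1,\ldots,b_d$, the *index* of a non-zero form $\ell$ is the least $k$ with $\ell(b_k)\neq0$. Let $L$ be a finite set of non-zero forms. A block model on $L$ is *lexicographic* if, for some basis, any two forms $\ell,\ell'\in L$ with the same index $k$ lie in the same block, and have equal signs exactly when $\ell(b_k)\ell'(b_k)>0$.

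Such a model has at most $d$ blocks, however large $L$ may be.

*Theorem 4.* Let an infinite exchangeable sequence in $\mathbb R^d$ satisfy $A_4$ given the data, for every non-zero linear form. Then its joint ranks under the forms of any finite set $L$ follow a mixture of lexicographic block models.

Conversely, every such mixture arises from an infinite exchangeable, finitely additive sequence that satisfies $A_n$ given the data, for every non-zero form and every $n$.

*Proof.* Theorem 1, applied to the vectors $(\ell(X_i))_{\ell\in L}$, gives a mixture of block models. Fix a component of positive weight. Choose $n\geqslant2$ and rankings of $1,\ldots,n$ for its blocks, no two being equal or opposite. The resulting array of ranks has positive probability.

By lemma 1, theorem 3 applies to the planar sequence $(\ell(X_i),\ell'(X_i))$ whenever $\ell,\ell'\in L$ are linearly independent. So for each $m$ there is a configuration $x_1,\ldots,x_n$ with the chosen ranks such that, in each of these planes, all joining lines make angles less than $1/m$ with each other. Put $v_m=x_1-x_2$ and $L_1=L$.

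Suppose that $L_k$ is non-empty. Pass to a subsequence along which the vector

$$\Big(\ell(v_m)\Big/\max_{\ell'\in L_k}|\ell'(v_m)|\Big)_{\ell\in L_k}$$

converges. The limit is non-zero. It equals $(\ell(b_k))_{\ell\in L_k}$ for some $b_k\in\mathbb R^d$, since the image of a linear map is closed. Let $L_{k+1}=\{\ell\in L_k:\ell(b_k)=0\}$, and continue until nothing is left. Some form vanishes at $b_1,\ldots,b_{k-1}$ but not at $b_k$, so these vectors are linearly independent. Extend them to a basis.

If $\ell,\ell'\in L$ both have index $k$, then $\ell'(v_m)/\ell(v_m)$ tends to the finite non-zero number $\ell'(b_k)/\ell(b_k)$. For large $m$, every joining line in their plane has a slope of this sign. (For proportional forms this is immediate.) Their rankings are accordingly equal or opposite, and the component is lexicographic.

For the converse it suffices to treat one lexicographic model, since the required properties are preserved by mixing. We use lemma 2.4 of Gravin *et al.* (2023), in the following form. For each $m\geqslant2$ there are an integer $K_m$ and a random vector $z_1<\cdots<z_m$ in $\{1,\ldots,K_m\}$ such that any two subvectors of equal length are within $1/m$ in total variation.

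Define $d$ random rankings as follows. If some $\ell\in L$ has index $k$, the $k$th ranking is that prescribed for $\ell$ by the block model, reversed if $\ell(b_k)<0$. By definition 4 the choice of $\ell$ is immaterial. The remaining rankings are uniform and independent of all others. These $d$ rankings again form a block model.

Let $s(i,k)$ be the rank of $i$ among $1,\ldots,m$ in the $k$th ranking. Take independent copies $z^1,\ldots,z^d$ of $z$, independent of the rankings, and let $P_m$ be the exchangeable distribution of

$$X_i=\sum_{k=1}^d(mK_m)^{d-k}\,z^k_{s(i,k)}\,b_k,\qquad i=1,\ldots,m. \tag{6}$$

Define $\Pr$ as the limit of the $P_m$ along a free ultrafilter. It is finitely additive and exchangeable.

Fix any form $\ell$, of index $k$, and take $m>\sum_j|\ell(b_j)|/|\ell(b_k)|$. Then the $k$th term of equation (6) dominates the later terms in every difference $\ell(X_i-X_{i'})$. So $\ell$ follows the $k$th ranking, reversed if $\ell(b_k)<0$. In particular there are no ties, and the forms in $L$ have the required joint ranks.

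Now let $n<m$, and condition on all the $s(i,k)$. The vectors $X_1,\ldots,X_n$ are determined by their relative rankings and by one subvector of length $n$ from each $z^k$. Replacing these by the initial subvectors changes the conditional distribution by at most $d/m$ in total variation. The new conditional distribution depends only on the relative rankings of $1,\ldots,n$. By theorem 1, $R_{n+1}(\ell)$ is uniform and independent of those rankings. Hence

$$|P_m\{B,\ R_{n+1}(\ell)=j\}-P_m(B)/(n+1)|\leqslant2d/m$$

for every $B$ determined by $X_1,\ldots,X_n$. Equation (1) follows in the limit. ∎

These models can also be made strategic, as the splitting process is. Each $P_m$ has finite support, and we may translate the observations so that these supports are disjoint for different $m$. Then $X_1$ identifies $m$. The ordinary conditional distributions of the $P_m$ therefore form a single system of predictive distributions, and $\Pr$ is obtained by integrating them. The predictive probability of each rank differs negligibly from $1/(n+1)$. To see this, take $B$ in equation (1) to be the event that the difference exceeds $\alpha$, or that it is less than $-\alpha$.

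## 4. CONCLUSIONS

The failure of exchangeability in the multivariate splitting process cannot be repaired while keeping its geometry or its varied rank patterns. For infinite exchangeable sequences, marginal $A_2$ in all directions is compatible with ordinary normal scatter. Marginal $A_3$ in all directions makes the observations collinear up to negligible angles. $A_4$ for each coordinate, given the joint ranks, leaves only independence and perfect monotone dependence. Once $A_4$ holds for every coordinate in this sense, the higher rules put no further restriction on the ranks.

Theorems 1, 2 and 4 concern infinite sequences. Theorem 2 is bivariate, and we have not evaluated its constant. If $A_n$ is required only marginally, and only for the $d$ coordinates, then every copula is possible: use equation (6), with the standard basis and with rankings drawn from that copula.

A predictive rule that learns intermediate degrees of dependence from the ranks must therefore give up one of two things. Either its joint ranks are not those of an infinite exchangeable sequence, or the joint ranks of the sample are allowed to alter the probabilities $1/(n+1)$ for some coordinate.
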